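# A Minimum Phase Criterion for Particle Filtering with Regeneration

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hu, Schön and Ljung proved $L^p$-convergence, at each fixed time, of a particle filter that redraws its particles until their average likelihood reaches a threshold. We study the bootstrap version of this filter over an infinite horizon. The system has nondegenerate additive Gaussian noise, linear measurements, and dynamics that are linear up to a bounded Lipschitz term, and it generates the data. The thresholds stay a fixed factor below the predictive likelihood and are not too small. The outcome is decided by the zeros of an associated square system, whatever its poles. If all zeros lie inside the unit circle, the state estimate converges uniformly in time in every $L^p$, at the rate $N^{-1/2}$ for $1\le p<2$. If a zero lies outside, the estimate diverges exponentially, almost surely, for every number $N$ of particles, even if the system is stable. Zeros on the circle are left undecided. The same mechanism makes the filter with the optimal proposal diverge on some stable linear Gaussian models. Replacing regeneration by an observer correction gives uniform convergence for all detectable systems in the class.

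## I. INTRODUCTION

This paper asks whether the particle filter of Hu, Schön and Ljung [1], [2] stays accurate when it runs indefinitely with $N$ particles. Their filter adds one step to the bootstrap filter [3]: the predicted particles are redrawn until their average likelihood reaches a threshold $\gamma_t$. With this step they obtain $L^p$-convergence for unbounded functions, with constants that grow with time. They also suggest that the step makes divergence less likely. We show that it can remove divergence, that it can also cause divergence, and that one matrix separates the two cases.

We consider the system

$$X_t=f(X_{t-1})+v_t,\qquad Y_t=CX_t+e_t, \tag{1}$$

where $v_t\sim\mathcal N(0,Q)$ and $e_t\sim\mathcal N(0,R)$. Suppose for now that $f(x)=Ax+g(x)$, with $g$ bounded and Lipschitz. Define

$$G=QC^T(CQC^T)^{-1},\qquad Z=(I-GC)A, \tag{2}$$

and let $z$ be the spectral radius of $Z$. Since $CG=I$,

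$$\det(\zeta I-Z)=\zeta^{n_y}\det(\zeta I-A)\det\big(C(\zeta I-A)^{-1}G\big).$$

Thus $z<1$ means that the square system $(A,G,C)$ is minimum phase. Under the conditions H0 and H1 of Section III, on the thresholds and the model, we prove the following.

1. If $z<1$, the particle estimate of the state converges to $E(X_t\mid Y_{1:t})$ in every $L^p$, uniformly in $t$. The rate is $N^{-1/2}$ for $1\le p<2$, and the mean square error is $O(N^{-1+\eta})$ for every $\eta>0$. The matrix $A$ may be unstable (Theorem 3.1).
2. If $z>1$, then for every $N$ the error grows as $z^{t+o(t)}$ almost surely. This can happen even when $A$ is nilpotent (Theorem 4.1).
3. The filter with the optimal proposal [4] diverges in the same way if $(I-G_RC)A$ has spectral radius above one, where $G_R=QC^T(CQC^T+R)^{-1}$ (Theorem 4.1).
4. If a failed test triggers an observer correction instead of a new draw, statement 1 holds for every detectable pair $(A,C)$, at cost $O(N)$ per step (Theorem 3.1).

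Theorem 3.1 also covers more general nonlinear $f$. Our expectations average over the data as well as the particles, whereas [1], [2] fix the data and allow general models.

Time-uniform bounds are classical under strong mixing [5], [6]. On noncompact spaces, van Handel [7] proves time-average consistency for ergodic signals under a tightness condition, and [8], [9] control the asymptotic variance. Oudjane and Rubenthaler [10] and Heine and Crisan [11] obtain uniform convergence of particular filters for some nonergodic signals with informative measurements. Del Moral, Gerber and Jasra [12] reach the uniform rate $N^{-1/2}$ for unbounded functions, in time-homogeneous models whose free dynamics satisfy a drift condition. Del Moral and Gerber [13] allow unstable dynamics. Their particle bounds grow with the logarithm of the horizon, and they need a condition on the data that model-generated records meet only over finite horizons.

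The closest divergence result is due to Caffarel, Del Moral and de Montella [14], who show that unstable free dynamics make time-homogeneous particle approximations diverge. Kelly and Stuart [15] prove accuracy of the optimal proposal filter when $(I-G_RC)f$ is a contraction. We know of no earlier result showing that regeneration or the optimal proposal causes divergence on a stable system, nor of a criterion like the one above.

Section II describes the model and the algorithms. Section III treats convergence, Section IV treats divergence, and Section V concludes. The auxiliary lemmas are in the appendix.

## II. BACKGROUND

### A. Models and Optimal Filters

In (1), $X_t\in\mathbb R^{n_x}$, $Y_t\in\mathbb R^{n_y}$ and $X_0\sim\pi_0$. The initial state and all noise terms are independent. Let $K$ be the transition kernel of $X$, let $\rho_t(x)$ be the density of $e_t$ at $y_t-Cx$, and let $\|\rho\|$ be the maximum of that density. As in [2], we write $(\nu,\phi)=\int\phi\,d\nu$. The optimal filter $\pi_t$ and the predictive likelihood $p_t$ satisfy

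$$p_t=(\pi_{t-1},K\rho_t),\qquad(\pi_t,\phi)=(\pi_{t-1},K(\rho_t\phi))/p_t. \tag{3}$$

We use the distance $\|\nu-\nu'\|=\sup_{|\psi|\le1}|(\nu-\nu',\psi)|$.

For an $n_x\times n_y$ matrix $L$, put $f_L=(I-LC)f$. We call $L$ *stabilizing* if there are a norm $|\cdot|_*$ and constants $\lambda\in(0,1)$ and $b\ge0$ such that

$$|f_L(x)-f_L(x')|_*\le\lambda|x-x'|_*+b\quad\text{for all }x,x'. \tag{4}$$

The corresponding observer and its innovations are given by $o_0=0$ and

$$\varepsilon_t=y_t-Cf(o_{t-1}),\qquad o_t=f(o_{t-1})+L\varepsilon_t=f_L(o_{t-1})+Ly_t. \tag{5}$$

If $f(x)=Ax+g(x)$ with $g$ bounded, then $L$ is stabilizing whenever $(I-LC)A$ has spectral radius below one. Such an $L$ exists if $(A,C)$ is detectable, because $(A,CA)$ is then detectable too. If $C$ is invertible, $G=C^{-1}$ is stabilizing for every $f$.

### B. Particle Filters

The first algorithm is that of [2], with the mixing weights chosen as in the bootstrap filter ($\alpha^i_j=1$ for $j=i$).

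**Algorithm 1: Particle filter with regeneration**

1. Draw $x_0^1,\dots,x_0^N$ independently from $\pi_0$, and set $t=1$.
2. Set $\tilde x_t^i=f(x_{t-1}^i)+v_t^i$, with new independent $v_t^i\sim\mathcal N(0,Q)$.
3. If $\hat p_t=N^{-1}\sum_i\rho_t(\tilde x_t^i)$ is less than $\gamma_t$, go back to step 2.
4. Set $w_t^i=\rho_t(\tilde x_t^i)/(N\hat p_t)$.
5. Draw $x_t^1,\dots,x_t^N$ independently from $\sum_iw_t^i\delta_{\tilde x_t^i}$.
6. Increase $t$ by one and go to step 2.

If $C$ has full row rank and $\gamma_t<\|\rho\|$, each draw passes with positive probability, so the loop ends almost surely. Omitting step 3 gives the bootstrap filter.

**Algorithm 2: Particle filter with observer correction.** Proceed as in Algorithm 1, but never redraw. If the test in step 3 fails, replace each $\tilde x_t^i$ by $\tilde x_t^i+L(y_t-C\tilde x_t^i)$, set $w_t^i=1/N$, and go to step 5.

Moving particles towards the measurement is known as nudging [16]. Triggering such a move by a residual test was proposed by Luo and Hoteit [17].

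**Algorithm 3: Particle filter with the optimal proposal** [4]. Replace steps 2–4 as follows. Draw $\tilde x_t^i$ independently from $\mathcal N(f_{G_R}(x_{t-1}^i)+G_Ry_t,\Sigma)$, where $\Sigma=(Q^{-1}+C^TR^{-1}C)^{-1}$. Take $w_t^i$ proportional to $K\rho_t(x_{t-1}^i)$.

In each case $\pi_t^N=N^{-1}\sum_i\delta_{x_t^i}$, and $\hat x_t^N$ is its mean. Let $\mathcal F_t$ be generated by the states, measurements and draws up to time $t$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and all future states and measurements.

Two observations underlie both theorems. First, if $x'=f(x)+v$, then for any $L$,

$$x'=f_L(x)+Ly_t+(I-LC)v+L(Cx'-y_t). \tag{6}$$

The test controls the last term, since particles that pass it have weights

$$w_t^i\le\rho_t(\tilde x_t^i)/(N\gamma_t). \tag{7}$$

Second, the test depends on $v_t^i$ only through $Cv_t^i$. The Gaussian vectors $Cv_t^i$ and $(I-GC)v_t^i$ are uncorrelated, hence independent. This gives the following property of Algorithm 1.

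**(P)** Given $\mathcal G_{t-1}$ and the accepted values $Cv_t^1,\dots,Cv_t^N$, the accepted vectors $(I-GC)v_t^i$ are independent and distributed as $(I-GC)v_1$.

So regeneration forces every line of descent to follow the observer (5) with gain $G$, up to noise, whether or not that observer is stable.

Below, $B$ and $c$ denote positive constants that may change from line to line. They may depend on the model, the gain, the constants in the conditions and the exponents in use. They never depend on $N$, on time indices or on the data.

## III. TIME-UNIFORM CONVERGENCE RESULT

We use three conditions.

**H0.** Each $\gamma_t>0$ is a function of $y_{1:t}$. There are $\theta<1$, $\kappa>0$ and $B_\gamma$ such that $\gamma_t\le\theta p_t$ for all data, and

$$E\prod_{k=s+1}^{s+n}\gamma_k^{-\kappa}\le B_\gamma^n\qquad(s\ge0,\ n\ge1).$$

**H1.** The map $f$ is globally Lipschitz, $C$ has full row rank, $Q$ and $R$ are positive definite, and $Ee^{c|X_0|^2}<\infty$ for some $c>0$. The data are generated by (1).

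**H2.** The function $\phi_t(x)$ is measurable in $(x,y_{1:t})$, and $|\phi_t(x)-\phi_t(o_t)|\le B_\phi(1+|x-o_t|)^m$ for fixed $B_\phi$ and $m$.

*Remark 3.1:* H0 is a time-uniform form of the requirement $0<\gamma_t<p_t$ in [2]. Proposition 3.1 gives thresholds that satisfy it and do not use $p_t$.

*Remark 3.2:* H2 holds for bounded functions, for Lipschitz functions such as the state coordinates, and for polynomials in $x-o_t$.

**Theorem 3.1:** Let $L$ be stabilizing and let H0–H2 hold. Consider Algorithm 2 with gain $L$, or Algorithm 1 if $L=G$. Then, for all $N\ge1$ and every $\eta>0$,

$$\sup_{t\ge0}E\big|(\pi_t^N,\phi_t)-(\pi_t,\phi_t)\big|^p\le\begin{cases}BN^{-p/2},&1\le p<2,\\ BN^{-1+\eta},&p\ge2.\end{cases} \tag{8}$$

**Proof.** We show that the test repeatedly brings the particles within a distance of the state that does not depend on $N$. From each such time there is a fixed chance that the test stays inactive for a long stretch. On that stretch the algorithm is a bootstrap filter.

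**1: Notation.** Put $d_t(x)=a|x-o_t|_*^2$, with $a>0$ to be chosen. By (4)–(6) and the inequality $(\lambda u+u')^2\le\lambda u^2+u'^2/(1-\lambda)$, a point $x'=f(x)+v$ satisfies

$$d_t(x')\le\lambda d_{t-1}(x)+b_0\big(1+|(I-LC)v|^2+|Cx'-y_t|^2\big), \tag{9}$$

where $b_0$ is proportional to $a$. Fix $a$ so small that $e^{d_0(X_0)}$, $e^{b_0|(I-LC)v_1|^2}$ and $e^{b_0|e_1|^2}$ are integrable. Then

$$\rho_t(x)e^{b_0|Cx-y_t|^2}\le\|\rho\|. \tag{10}$$

Hence, for some $B_1\ge\max(1,\|\rho\|)$,

$$K(\rho_te^{ud_t})\le B_1e^{\lambda ud_{t-1}},\qquad0\le u\le1. \tag{11}$$

For a probability measure $\nu$, define $W_t(\nu)=\log(\nu,e^{d_t})\ge0$. We may assume that $\phi_t(o_t)=0$. Since $\nu\{d_t>u\}\le e^{W_t(\nu)-u}$,

$$(\nu,|\phi_t|^q)\le B(1+W_t(\nu))^{mq/2},\qquad q\ge1. \tag{12}$$

The Cauchy–Schwarz inequality gives

$$|(\nu-\nu',\phi_t)|^2\le\|\nu-\nu'\|\,(\nu+\nu',\phi_t^2). \tag{13}$$

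Write $\mathcal E_t=(\pi_t^N-\pi_t,\phi_t)$ and $S_{s,t}=\sum_{k=s+1}^t(1+|\varepsilon_k|^2)$.

We will restart the system at a time $s$, with $y_{1:s}$ held fixed. Then $P_\nu$ denotes the law of the future when $X_s\sim\nu$, and $P_x=P_{\delta_x}$. The solution of (3) started from $\nu_s=\nu$ is denoted by $\nu_k$, and its predictive likelihoods by $p_k^\nu$. Under $P_\nu$, $\nu_k$ is the conditional law of $X_k$ given the data so far, and $p_k^\nu$ is the conditional density of $Y_k$.

**2: A drift inequality for the particles.** When the test is passed, (7), (9) and (10) give

$$\sum_iw_t^ie^{d_t(\tilde x_t^i)}\le\frac B{N\gamma_t}\sum_i\exp\big(\lambda d_{t-1}(x_{t-1}^i)+b_0|(I-LC)v_t^i|^2\big).$$

The same bound holds after a correction in Algorithm 2. Indeed, a corrected particle satisfies (6) without the last term, and $\gamma_t\le\|\rho\|$.

Given $\mathcal G_{t-1}$, each $(I-LC)v_t^i$ has the law of $(I-LC)v_1$. In Algorithm 2 this is because nothing is redrawn. In Algorithm 1 it follows from (P), and this is the only use of $L=G$. Resampling preserves conditional means, so Jensen's inequality yields

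$$E\big[e^{W_t(\pi_t^N)}\mid\mathcal G_{t-1}\big]\le\frac B{\gamma_t}\,e^{\lambda W_{t-1}(\pi_{t-1}^N)}. \tag{14}$$

**3: Good times.** Take $B\ge B_1$ in (14) and define

$$\begin{aligned}U_t&=W_t(\pi_t^N)+W_t(\pi_t)+d_t(X_t),\\ \chi_t&=\big[W_t(\pi_t^N)-\lambda W_{t-1}(\pi_{t-1}^N)-\log(B/\gamma_t)\big]^+.\end{aligned}$$

By (14), $E[e^{\chi_t}\mid\mathcal G_{t-1}]\le2$. By (9), Lemma A.2(a) and $\gamma_t\le p_t$,

$$U_t\le\lambda U_{t-1}+\omega_t,\qquad\omega_t=\chi_t+2\log(B/\gamma_t)+B(1+|v_t|^2+|e_t|^2)\ge0.$$

Hölder's inequality and H0 give $E\exp(c\sum_{k=s+1}^{s+n}\omega_k)\le B^n$ and $Ee^{U_0/3}\le B$.

Now $(1-\lambda)U_t$ is at most a weighted sum of $U_0,\omega_1,\dots,\omega_t$ with total weight at most one. Jensen's inequality therefore gives $Ee^{cU_t}\le B$. By (12),

$$\sup_{t,N}E|\mathcal E_t|^q<\infty\quad\text{for every }q\ge1. \tag{15}$$

In particular, it suffices to prove (8) for large $N$.

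We also have $(1-\lambda)\sum_{k=s+1}^{s+n}U_k\le U_s+\sum_{k=s+1}^{s+n}\omega_k$. Call the time $k$ *good* if $U_k\le M$. By Markov's inequality we can fix $M\ge W_0(\pi_0)$, independent of $N$, so that

$$P(\text{none of }s+1,\dots,s+n\text{ is good})\le e^{-n}\qquad(s\ge0,\ n\ge1). \tag{16}$$

**4: Restart from a good time.** Let $1\le p<2$ and $\ell=\lceil(\log N)^2\rceil$. Condition on $\mathcal F_s$, where $s$ is good and $\ell\le t-s\le2\ell^2$. The future then has law $P_{X_s}$. Put $\nu=\pi_s^N$, and let $\sigma$ be the first time after $s$ at which the first draw fails the test.

Start a bootstrap filter from the same particles. Let it share the draws of the algorithm up to and including the first draw at time $\sigma$, and let it continue independently afterwards. Its empirical measures satisfy $\nu_k^N=\pi_k^N$ for $k<\sigma$.

Choose $\theta'\in(\theta,1)$ and $\delta\in(0,1/2]$ with $\theta'(1-\delta)/(1+\delta)\ge\theta$. Let $\Omega_t$ be the event in Lemma A.5. On $\Omega_t$, the bootstrap filter has $\hat p_k\ge p_k^\nu(1-\delta)/(1+\delta)$ for $s<k\le t$. Therefore

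$$\Omega_t\cap\{\sigma=k\}\subset T_k:=\{p_k^\nu<\theta'p_k\},\qquad s<k\le t. \tag{17}$$

Take $p'\in(p,2)$. For large $N$, Lemmas A.5 and A.6 and (17) give

$$P_\nu(\sigma>t)\ge c,\qquad P_\nu\big(\{s+\ell<\sigma\le t\}\cup\Omega_t^c\big)\le Be^{-c\ell}+B\ell^2N^{-p'/2}.$$

On $\{\sigma>t\}$ we have $\mathcal E_t=(\nu_t^N-\nu_t,\phi_t)+(\nu_t-\pi_t,\phi_t)$. Lemma A.5 bounds the first term on $\Omega_t$. By (12), (13) and Lemma A.2(a), the square of the second is at most $B\|\nu_t-\pi_t\|S_{s,t}^m$. By Lemmas A.1 and A.2(b), the second term thus has $p'$th moment at most $Be^{-c(t-s)}$ under $P_\nu$. It follows that

$$E_\nu\big[|\mathcal E_t|^{p'};\ \sigma>t,\ \Omega_t\big]\le BN^{-p'/2}.$$

Lemma A.3 transfers these three estimates from $P_\nu$ to $P_{X_s}$. For the second, take $p'$ close to 2 and $q$ close to 1. For the third, take $q=p'/p$. We obtain, for some $c_1>0$,

$$P(\sigma>t\mid\mathcal F_s)\ge c_1, \tag{18}$$

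$$P\big(\{s+\ell<\sigma\le t\}\cup\Omega_t^c\mid\mathcal F_s\big)\le BN^{-1+\eta}, \tag{19}$$

$$E\big[|\mathcal E_t|^p;\ \sigma>t,\ \Omega_t\mid\mathcal F_s\big]\le BN^{-p/2}. \tag{20}$$

**5: Repeated attempts.** Suppose that $t\ge2\ell^2$, and set $\sigma_0=t-2\ell^2$. Let $\tau_j$ be the first good time after $\sigma_{j-1}$, and let $\sigma_j$ be the first time after $\tau_j$ at which the first draw fails. For $1\le j\le\ell$, define

$$\mathcal A_j=\{\tau_i\le\sigma_{i-1}+\ell\text{ for all }i\le j,\ \ \sigma_i\le\tau_i+\ell\text{ for all }i<j\}.$$

We have $\mathcal A_j\cap\{\tau_j=s\}\in\mathcal F_s$, and $\ell\le t-\tau_j\le2\ell^2$ on $\mathcal A_j$. So step 4 applies at $\tau_j$. By (18),

$$P(\mathcal A_j,\ \sigma_j\le\tau_j+\ell)\le(1-c_1)P(\mathcal A_j),$$

and hence $P(\mathcal A_j)\le(1-c_1)^{j-1}$.

Let $\mathcal S$ be the event that, for some $j$, $\mathcal A_j$ occurs, $\sigma_j>t$, and the event $\Omega_t$ of the restart at $\tau_j$ occurs. Summing (20) over $j$ gives

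$$E[|\mathcal E_t|^p;\mathcal S]\le BN^{-p/2}. \tag{21}$$

Outside $\mathcal S$, consider the largest $j$ for which $\mathcal A_j$ occurs, if there is one. We see that one of the following holds:

- some $\ell$ consecutive times in $(\sigma_0,t]$ include no good time;
- $\mathcal A_\ell$ occurs and $\sigma_\ell\le\tau_\ell+\ell$;
- for some $j$, both $\mathcal A_j$ and the event in (19) occur.

Consequently,

$$P(\mathcal S^c)\le2\ell^2e^{-\ell}+(1-c_1)^\ell+BN^{-1+\eta}\le BN^{-1+\eta}. \tag{22}$$

If $t<2\ell^2$, apply Lemma A.5 with $s=0$ and $\nu=\pi_0$. The events $T_k$ are then empty, so (21) and (22) hold with $\mathcal S=\Omega_t$.

By (15), (22) and Hölder's inequality, $E[|\mathcal E_t|^p;\mathcal S^c]\le BN^{-1+2\eta}$. Together with (21), and with $\eta$ small, this proves (8) for $p<2$. For $p\ge2$, interpolate by Hölder's inequality between an exponent just below 2 and a large $q$ in (15). $\square$

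*Remark 3.3:* For $p\ge2$, the exponent $1$ in (8) cannot be increased over this class of models. Take $f=0$, $C=Q=1$ and $\gamma_t=e^{-\beta(1+y_t^2)}$ with $\beta$ large. With probability tending to one, independently of $y_t$, half of the first draws lie in $[-1,1]$ and all lie below $\sqrt{2\log N}$. The test is then passed. The optimal estimate $y_t/(1+R)$ exceeds $1+\sqrt{2\log N}$ with probability $N^{-1-R+o(1)}$, and $R>0$ is arbitrary.

Admissible thresholds can be computed from the observer alone.

**Proposition 3.1:** Let H1 hold and let $L$ be stabilizing. If $r<1$ is close enough to one and $\beta$ is large enough, then the recursion

$$\log\gamma_t=r\log\gamma_{t-1}-\beta(1+|\varepsilon_t|^2),\qquad\gamma_0=1, \tag{23}$$

satisfies H0 with $\theta=1/2$. The choice $\gamma_t=\theta p_t$ also satisfies H0, for any $\theta\in(0,1)$.

**Proof.** Put $\vartheta_k=\log(B_1/p_k)\ge0$. Lemma A.2(a) gives a constant $B_2$ such that, for $0\le s<t$,

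$$\sum_{k=s+1}^t\vartheta_k\le B_2\Big(W_0(\pi_0)+\sum_{k=1}^s\lambda^{s-k}\vartheta_k+S_{s,t}\Big).$$

Average these inequalities with weight $r^{t-1}$ for $s=0$ and $(1-r)r^{t-1-s}$ for $s\ge1$. The weights with $s<k$ add up to $r^{t-k}$. Write $\Theta=\sum_{k=1}^tr^{t-k}\vartheta_k$ and $\Xi=\sum_{k=1}^tr^{t-k}(1+|\varepsilon_k|^2)\ge1$. For $r>\lambda$ we get

$$\Theta\le B_2\Big(W_0(\pi_0)+\frac{1-r}{r-\lambda}\,\Theta+\Xi\Big).$$

If $B_2(1-r)/(r-\lambda)\le1/2$, then $\vartheta_t\le\Theta\le B\Xi$. Since $\gamma_t=e^{-\beta\Xi}$, a large $\beta$ gives $\gamma_t\le p_t/2$ for all data.

Next,

$$(1-r)\sum_{k=s+1}^{s+n}\log(1/\gamma_k)\le\log(1/\gamma_s)+\beta S_{s,s+n}.$$

Lemma A.1 and Jensen's inequality give $E\gamma_s^{-c}\le B$. Lemma A.1 and the Cauchy–Schwarz inequality then give the moment bound in H0. The last claim follows because $\theta p_t$ is at least $2\theta$ times the threshold (23). $\square$

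## IV. DIVERGENCE RESULT

We now turn to the case where the observer hidden in the algorithm is unstable.

**Theorem 4.1:** Let H1 hold, with $f(x)=Ax+g(x)$ and $g$ bounded. Consider one of the following:

- Algorithm 1, with $L=G$ and thresholds that are functions of $y_{1:t}$ satisfying $0<\gamma_t<\|\rho\|$ and $\sup_tE\log(\|\rho\|/\gamma_t)<\infty$;
- Algorithm 3, with $L=G_R$.

Suppose that $(I-LC)A$ has spectral radius $z>1$.

(a) For every $N\ge1$, almost surely,

$$\lim_{t\to\infty}\frac1t\log|\hat x_t^N-X_t|=\log z. \tag{24}$$

If $(A,C)$ is detectable, the same holds with $E(X_t\mid Y_{1:t})$ in place of $X_t$.

(b) For Algorithm 1, assume also that the thresholds are bounded below by a positive constant. Then, for both algorithms and all $N\ge2$,

$$P\big(|\hat x_t^N-X_t|\ge z^t\text{ for all }t\ge1\big)\ge N^{-B}. \tag{25}$$

Part (a) covers constant thresholds and all thresholds satisfying H0. In the setting of part (b), $N$ must grow exponentially with the horizon merely to keep the mean error bounded.

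**Proof.** For Algorithm 3, read $\gamma_t=1$ below.

**1: Lines of descent.** Each $x_t^i$ has a parent $x$ among the particles at time $t-1$. Define $\xi_t^i$ by

$$x_t^i=f_L(x)+Ly_t+\xi_t^i.$$

By (6), the state obeys the same recursion with noise $\xi_t^0=(I-LC)v_t-Le_t$. For small $c$,

$$E\Big[\max_{1\le i\le N}e^{c|\xi_t^i|^2}\,\Big|\,\mathcal G_{t-1}\Big]\le BN/\gamma_t. \tag{26}$$

For Algorithm 3 this holds because every $\xi_t^i$ is one of $N$ draws from $\mathcal N(0,\Sigma)$. For Algorithm 1, bound the maximum by the sum and average over the resampling. By (6) and (7), the result is at most

$$\frac1{\gamma_t}\sum_j\rho_t(\tilde x_t^j)\,e^{2c|G(C\tilde x_t^j-y_t)|^2}\,e^{2c|(I-GC)v_t^j|^2}.$$

The product of the first two factors in each summand is at most $\|\rho\|$. The third has bounded conditional mean by (P). This proves (26).

Put $u_t=\max_{1\le i\le N}|\xi_t^i|+2\sup_x|(I-LC)g(x)|$. By (26) and Jensen's inequality,

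$$E[u_t\mid\mathcal G_{t-1}]\le\bar u_t:=B\sqrt{\log(BN/\gamma_t)}.$$

Every particle and its parent satisfy

$$\big|x_t^i-X_t-(I-LC)A(x-X_{t-1})+\xi_t^0\big|\le u_t. \tag{27}$$

For fixed $N$, $\sup_tE(u_t+|\xi_t^0|)<\infty$. Hence $\sum_tt^{-2}(u_t+|\xi_t^0|)<\infty$ almost surely. Iterating (27) shows that the upper limit in (24) is at most $\log z$.

**2: A large error persists.** Choose a complex unit vector $w$ with $w^*(I-LC)A=\zeta w^*$ and $|\zeta|=z$. Note that $w^*(I-LC)\ne0$. If $x^\circ$ is the ancestor at time $s\le t$ of $x_t^i$, then (27) gives

$$\big|\zeta^{s-t}w^*(x_t^i-X_t)-w^*(x^\circ-X_s)\big|\le V_s:=\sum_{k\ge1}z^{-k}\big(u_{s+k}+|\xi_{s+k}^0|\big). \tag{28}$$

We have $E[V_s\mid\mathcal G_s]\le\Gamma_s$, where

$$\Gamma_s=\sum_{k\ge1}z^{-k}\big(\bar u_{s+k}+|\xi_{s+k}^0|\big).$$

The variable $\Gamma_s$ is $\mathcal G_0$-measurable, and $\sup_sE\Gamma_s<\infty$.

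Let $\mathcal D=\{\liminf_tz^{-t}|\hat x_t^N-X_t|>0\}$. Suppose that all particles at time $s$ equal one point $x^\circ$, and that $|w^*(x^\circ-X_s)|\ge2\Gamma_s+1$. Averaging (28) over $i$ shows that $\mathcal D$ occurs if $V_s\le2\Gamma_s$. In this situation, therefore, $P(\mathcal D\mid\mathcal G_s)\ge1/2$.

**3: A large error occurs.** Condition on $\mathcal G_{s-1}$ and, for Algorithm 1, on the accepted values $Cv_s^i$. Each $w^*(\tilde x_s^i-X_s)$ is then a known number plus an independent copy of a centred Gaussian variable $\Upsilon$. For Algorithm 1 this is (P), with $\Upsilon$ distributed as $w^*(I-GC)v_1$. For Algorithm 3 it holds by definition. In both cases $\Upsilon$ is not identically zero.

By symmetry, for any complex $\alpha$ and any $u>0$,

$$P(|\alpha+\Upsilon|\ge u)\ge q(u):=\tfrac12P(|\Upsilon|\ge u)>0.$$

Resampling picks a single particle $N$ times with probability $\sum_i(w_s^i)^N\ge N^{1-N}$. Combining these bounds with step 2,

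$$P(\mathcal D\mid\mathcal G_{s-1})\ge\tfrac12N^{1-N}q(2\Gamma_s+1)^N.$$

By Fatou's lemma, $\liminf_s\Gamma_s<\infty$ almost surely, so the right side does not tend to zero. By Lévy's zero–one law, the left side tends to the indicator of $\mathcal D$. Hence $P(\mathcal D)=1$, which proves (24).

If $(A,C)$ is detectable, Lemma A.1 applies with some stabilizing gain and gives $\sup_tE|X_t-E(X_t\mid Y_{1:t})|^2<\infty$. This difference is then $O(t)$ almost surely, which completes (a).

**4: Divergence from the start.** Use (27) at time 1 and (28) with $s=1$. For all $t\ge1$,

$$z^{1-t}|\hat x_t^N-X_t|\ge|w^*\xi_1^0|-V,\qquad V=z\max_i|x_0^i-X_0|+u_1+V_1.$$

In the setting of (b), $\bar u_t\le B\sqrt{\log N}$. Also, $\xi_1^0$ is independent of $X_0$, of the initial particles and of the later $\xi_k^0$. Thus $E[V\mid\xi_1^0]\le B_3\sqrt{\log N}$ for some constant $B_3$.

The Gaussian variable $w^*\xi_1^0$ is not identically zero. Its modulus therefore exceeds $z+2B_3\sqrt{\log N}$ with probability at least $2N^{-B}$. Markov's inequality for $V$ now gives (25). $\square$

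*Remark 4.1:* The proof also covers the general mixing weights $\alpha_j^i$ of [2]. One only has to include the accepted parents in the conditioning in (P).

*Remark 4.2:* The bootstrap filter satisfies (26) and (27) with $L=0$ and $\gamma_t=1$. If $A$ is stable, it therefore has $\sup_tE|\hat x_t^N-X_t|\le B\sqrt{\log(2N)}$. For stable $A$, the divergence in Theorem 4.1 is thus caused by regeneration or by the proposal.

*Example 4.1 (a stable system):* Let $g=0$ and

$$A=\begin{pmatrix}0&12\\0&0\end{pmatrix},\qquad C=(1\ \ 1),\qquad Q=I,\qquad R=1.$$

States that are two steps apart are independent, and the bootstrap filter has bounded mean error. For every $N$, the error of Algorithm 1 grows as $6^{t+o(t)}$, and that of Algorithm 3 grows as $4^{t+o(t)}$.

*Example 4.2 (target tracking):* Sample an integrator chain driven by white noise, with unit period, and measure the position.

For the constant velocity model, the first column of $Q$ is proportional to $(1/3,1/2)^T$. Then $G=(1,3/2)^T$ and $z=1/2$. Under H0, Algorithm 1 converges uniformly in time.

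For the constant acceleration model, that column is proportional to $(1/20,1/8,1/6)^T$, so $G=(1,5/2,10/3)^T$. The nonzero eigenvalues of $Z$ solve $6\zeta^2+13\zeta+1=0$, giving $z=(13+\sqrt{145})/12\approx2.09$. Under H0, Algorithm 1 diverges for every $N$ and all noise levels, while Algorithm 2 with a stabilizing gain converges uniformly in time. The change between orders two and three resembles the appearance of unstable sampling zeros [18].

## V. CONCLUSION

For systems with additive Gaussian noise, linear measurements and dynamics that are linear up to a bounded Lipschitz term, regeneration builds an observer with gain $G$ into the particle filter. With admissible thresholds, the filter converges uniformly in time if $(A,G,C)$ is minimum phase. It diverges exponentially if that system has a zero outside the unit circle. The optimal proposal builds in the gain $G_R$ and can fail for the same reason. Keeping the likelihood test and choosing a stabilizing gain removes the restriction on the zeros.

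We have not decided the boundary case $z=1$, proved convergence for general mixing weights, or removed the factor $N^\eta$ at $p=2$. We also give no bound on the number of redraws in Algorithm 1.

## APPENDIX

Throughout the appendix, H1 holds, $L$ is stabilizing, and the notation is that of step 1 in the proof of Theorem 3.1. Constants do not depend on the restart time $s$ or on $y_{1:s}$. They may depend on $M$, $\delta$ and $\theta'$.

**Lemma A.1:** For $s\le k\le t$,

$$E_\nu e^{W_k(\nu_k)}=E_\nu e^{d_k(X_k)}\le Be^{W_s(\nu)},\qquad E_\nu e^{cS_{k,t}}\le B^{t-k}e^{W_s(\nu)}.$$

**Proof.** Apply (9) to the state, for which $CX_j-Y_j=-e_j$. Independence and Jensen's inequality give $E_\nu e^{d_j(X_j)}\le B(E_\nu e^{d_{j-1}(X_{j-1})})^\lambda$. This proves the first bound.

Since $f$ is Lipschitz, $|\varepsilon_j|^2\le B(d_{j-1}(X_{j-1})+|v_j|^2+|e_j|^2)$. Summing (9) then gives

$$S_{k,t}\le B\,d_k(X_k)+B\sum_{j=k+1}^t(1+|v_j|^2+|e_j|^2),$$

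which proves the second bound. $\square$

The next lemma holds for every data record. Comparing two conditionally independent paths is a known approach to filter stability [19], [20]. We combine it with the duplicated-variable device of statistical mechanics.

**Lemma A.2:** Let $n=t-s\ge1$.

(a) We have $W_k(\nu_k)\le\lambda W_{k-1}(\nu_{k-1})+\log(B_1/p_k^\nu)$ for $k>s$, and

$$W_t(\nu_t)+\sum_{k=s+1}^t\log(B_1/p_k^\nu)\le B\big(W_s(\nu)+S_{s,t}\big).$$

(b) For every $M'$ there is $c>0$ such that $W_s(\nu)+W_s(\nu')+S_{s,t}\le M'n$ implies $\|\nu_t-\nu_t'\|\le6e^{-cn}$.

**Proof.** (a) The recursion follows from (3), (11) and Jensen's inequality. The product $\prod_kp_k^\nu$ is the total mass of

$$\nu(dx_s)\prod_{k=s+1}^tK(x_k\mid x_{k-1})\rho_k(x_k)\,dx_k. \tag{29}$$

Restrict $x_s$ to $\{d_s\le W_s(\nu)+1\}$, which has $\nu$-mass at least $1/2$. Restrict each later $x_k$ to the unit ball around $o_k$. By (5), on this set,

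$$|x_k-f(x_{k-1})|+|y_k-Cx_k|\le B(1+|\varepsilon_k|+|x_{k-1}-o_{k-1}|).$$

The densities are Gaussian, so the mass is at least $\exp(-B(W_s(\nu)+S_{s,t}))$. This bounds the sum, and the recursion then bounds $W_t(\nu_t)$.

(b) Let $x_{s:t}$ and $x'_{s:t}$ be independent paths drawn from the normalized measures (29) for $\nu$ and $\nu'$. Put

$$J_k=\tfrac12(x_k-x_k')^TQ^{-1}\big(f(x_{k-1})-f(x_{k-1}')\big).$$

For signs $\varsigma_{s+1},\dots,\varsigma_t$ and $\varsigma_s=1$, interchange $x_k$ and $x_k'$ at each time with $\varsigma_k=-1$. These maps form a finite group that preserves the product of $\nu\otimes\nu'$ with Lebesgue measure.

Expand the Gaussian exponents. As a function of the signs, the joint density at the transformed pair is proportional to $\exp(\sum_kJ_k\varsigma_{k-1}\varsigma_k)$. Under these weights the products $\varsigma_{k-1}\varsigma_k$ are independent with means $\tanh J_k$. So $\varsigma_t$ has mean $\prod_k\tanh J_k$. Averaging over the group gives, for bounded $\psi$,

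$$(\nu_t-\nu_t',\psi)=E\Big[\big(\psi(x_t)-\psi(x_t')\big)\prod_{k=s+1}^t\tanh J_k\Big]. \tag{30}$$

Apply (11) backwards from time $t$, with exponents $u_t=1-\lambda$ and $u_{k-1}=1-\lambda+\lambda u_k\le1$. Together with (a), this yields

$$E\exp\Big((1-\lambda)\sum_{k=s}^td_k(x_k)\Big)\le\frac{B_1^ne^{W_s(\nu)}}{\prod_kp_k^\nu}\le e^{BM'n}.$$

The same holds for $x'$. Since $f$ is Lipschitz, $\sum_k|J_k|\le B\sum_{k=s}^t(d_k(x_k)+d_k(x_k'))$.

Hence there is $M''$ such that $\sum_k|J_k|\le M''n$ outside an event of probability at most $2e^{-n}$. When this bound holds, concavity of $\log\tanh$ gives $\prod_k\tanh|J_k|\le(\tanh M'')^n$. Now use (30). $\square$

**Lemma A.3:** Let $W_s(\nu)\le M$ and $d_s(x)\le M$. Let $F\ge0$ be a function of the measurements after time $s$ and of independent random numbers. For each $q>1$,

$$E_xF\le B(E_\nu F^q)^{1/q}.$$

Moreover, for each $c_0>0$ there is $c>0$ such that, if $F$ is an indicator and $E_\nu F\ge c_0$, then $E_xF\ge c$.

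**Proof.** On the variables after time $s$, the density $dP_x/dP_{x'}$ equals $K(X_{s+1}\mid x)/K(X_{s+1}\mid x')$. A Gaussian integral gives, for $u\ge1$,

$$E_{x'}(dP_x/dP_{x'})^u\le\exp(Bu^2|x-x'|^2). \tag{31}$$

The set $\{d_s\le M+1\}$ has $\nu$-mass at least $1/2$. It therefore contains a point $x'$ with $E_{x'}F^q\le2E_\nu F^q$. Hölder's inequality and (31) give the first claim.

For the second, $\nu\{d_s>M+\log(2/c_0)\}\le c_0/2$. So some $x'$ outside this set has $E_{x'}F\ge c_0/2$. By (31) with the points exchanged, $E_{x'}F\le B(E_xF)^{1/2}$. $\square$

**Lemma A.4:** Let $p(y\mid x)$ be the density of $Y=Y_{s+1:t}$ given $X_s=x$. Put $h(x,y)=p(y\mid x)/(\nu,p(y\mid\cdot))$, with $h=1$ if $t=s$. Let $1/2\le r<1$ and $q=4r/(1-r)$. For every measurable $D(x,y)$,

$$E_\nu\big[(\nu,h^2D^2)^r\big]\le B(1+W_s(\nu))^{n_x/2}\big(E_\nu|D(X_s,Y)|^q\big)^{(1-r)/2}.$$

**Proof.** Partition the state space into unit cubes, and discard those of $\nu$-mass zero. Let $\mu_j$ be the mass of cube $j$, and let $\nu^j$ be $\nu$ conditioned on that cube. Put

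$$\bar p_j=(\nu^j,p(y\mid\cdot)),\qquad\alpha_j=\frac{\mu_j\bar p_j}{(\nu,p(y\mid\cdot))}\le1,\qquad V_j=\big(\nu^j,(p(y\mid\cdot)/\bar p_j)^2D^2\big).$$

Then $(\nu,h^2D^2)=\sum_j\alpha_j^2V_j/\mu_j$. Since $r\le1\le2r$, its $r$th power is at most $\sum_j\alpha_j\mu_j^{-r}V_j^r$. Also, $E_\nu[\alpha_jF(Y)]=\mu_jE_{\nu^j}F(Y)$ for $F\ge0$. Hence

$$E_\nu\big[(\nu,h^2D^2)^r\big]\le\sum_j\mu_j^{1-r}(E_{\nu^j}V_j)^r. \tag{32}$$

For $x,x'$ in one cube, (31) and conditional Jensen give $\int p(y\mid x)^3p(y\mid x')^{-2}dy\le B$. By convexity, the same holds with $\bar p_j$ in place of $p(y\mid x')$. Since $q\ge4$, the Cauchy–Schwarz inequality gives

$$E_{\nu^j}V_j=E_{\nu^j}\Big[\frac{p(Y\mid X_s)}{\bar p_j}D^2\Big]\le B(E_{\nu^j}D^4)^{1/2}\le B\big(E_\nu|D|^q/\mu_j\big)^{2/q}.$$

So (32) is at most $B(E_\nu|D|^q)^{(1-r)/2}\sum_j\mu_j^{(1-r)/2}$. Finally, $\mu_j\le\min\{1,\exp(W_s(\nu)-\inf d_s)\}$, where the infimum is over cube $j$. This bounds the last sum by $B(1+W_s(\nu))^{n_x/2}$. $\square$

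The next proof uses a stopped form of the standard martingale decomposition for unnormalized particle measures [6]. It also uses the von Bahr–Esseen inequality [21]: martingale differences $\Delta_k$ satisfy $E|\sum_k\Delta_k|^p\le2\sum_kE|\Delta_k|^p$ for $1\le p\le2$.

**Lemma A.5:** Let H2 hold, and let $W_s(\nu)\le M$, $1\le p<2$ and $0<\delta\le1/2$. Start a bootstrap filter at time $s$. Its initial particles either have empirical measure $\nu$ or are drawn independently from $\nu$. Let $\nu_k^N$ be its empirical measures, and put

$$\Lambda_k=\prod_{j=s+1}^k\frac{\hat p_j}{p_j^\nu},\qquad\Omega_t=\{|\Lambda_k-1|\le\delta\text{ for }s\le k\le t\}.$$

Then

$$P_\nu(\Omega_t^c)\le B(t-s+1)N^{-p/2},\qquad E_\nu\big[|(\nu_t^N-\nu_t,\phi_t)|^p;\Omega_t\big]\le BN^{-p/2}.$$

**Proof.** Let $\psi_t$ be either $1$ or $\phi_t-(\nu_t,\phi_t)$, and define $\psi_{k-1}=K(\rho_k\psi_k)/p_k^\nu$. Then $(\nu_k,\psi_k)$ does not depend on $k$. We can write $\psi_k=h_kD_k$, where $h_k$ is the ratio of Lemma A.4 for $\nu_k$ at time $k$. Here $D_k(x)$ is the mean of $\psi_t$ under the optimal filter started from $\delta_x$ at time $k$.

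Define $\Delta_s=(\nu_s^N-\nu,\psi_s)$ and, for $k>s$,

$$\Delta_k=1_{\Omega_{k-1}}\big[\Lambda_k(\nu_k^N,\psi_k)-\Lambda_{k-1}(\nu_{k-1}^N,\psi_{k-1})\big].$$

Given the data $Y$ and the earlier particles, $\hat p_k(\nu_k^N,\psi_k)$ has mean $(\nu_{k-1}^N,K(\rho_k\psi_k))$. So the $\Delta_k$ are martingale differences given $Y$. The same calculation shows that $E[\Lambda_k(\nu_k^N,F)\mid Y]=(\nu_k,F)$ for $F\ge0$.

Prediction and resampling each contribute at most $\|\rho\|N^{-1}(\nu_{k-1}^N,K(\rho_k\psi_k^2))$ to the conditional variance of $\hat p_k(\nu_k^N,\psi_k)$. Since $\Lambda_{k-1}^2\le2\Lambda_{k-1}$ on $\Omega_{k-1}$,

$$E[\Delta_k^2\mid Y]\le\frac{4\|\rho\|}{Np_k^\nu}(\nu_k,h_k^2D_k^2). \tag{33}$$

This also holds for $k=s$, with the convention $p_s^\nu=\|\rho\|$.

For $k>s$, $p_k^\nu$ is the conditional density of $Y_k$, and so

$$E_\nu\big[(1+|\varepsilon_k|)^{-n_y-1}/p_k^\nu\big]=\int(1+|\varepsilon|)^{-n_y-1}d\varepsilon<\infty.$$

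By Lemma A.1, $\varepsilon_k$ and $W_k(\nu_k)$ have bounded moments of every order. Hölder's inequality therefore gives

$$E_\nu\big[(p_k^\nu)^{-u}(1+W_k(\nu_k))^{n_x}\big]\le B,\qquad0<u<1. \tag{34}$$

Raise (33) to the power $r=p/2$. Apply Lemma A.4 conditionally on the data up to time $k$, and then Hölder's inequality with exponents $2/(1+r)$ and $2/(1-r)$. Since $2r/(1+r)<1$, (34) applies, and

$$E_\nu|\Delta_k|^p\le BN^{-p/2}\big(E_\nu|D_k(X_k)|^q\big)^{(1-r)/2}. \tag{35}$$

First take $\psi_t=1$, so that $D_k=1$. Let $\tau$ be the first $k\le t$ with $|\Lambda_k-1|>\delta$, or $t$ if there is none. Then $\sum_k\Delta_k=\Lambda_\tau(\nu_\tau^N,h_\tau)-1$. Given the data and particles up to time $k$, each $h_k(x)$ has mean one. Hence $\Lambda_\tau-1$ is a conditional expectation of $\sum_k\Delta_k$. Jensen's inequality, the von Bahr–Esseen inequality and (35) give

$$\delta^pP_\nu(\Omega_t^c)\le E_\nu|\Lambda_\tau-1|^p\le B(t-s+1)N^{-p/2}.$$

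Next take $\psi_t=\phi_t-(\nu_t,\phi_t)$. Then $D_k(X_k)=(\nu_t'-\nu_t,\phi_t)$, where $\nu'$ starts from $\delta_{X_k}$ at time $k$. Both $\nu_t'$ and $\nu_t$ are conditional laws of $X_t$. So $(\nu_t'+\nu_t,\phi_t^2)$ has bounded moments of every order, by Lemma A.1.

By the same lemma, for a large $M'$,

$$d_k(X_k)+W_k(\nu_k)+S_{k,t}\le M'(t-k)$$

outside an event of probability at most $Be^{-(t-k)}$. Lemma A.2(b) and (13) now give $E_\nu|D_k(X_k)|^q\le Be^{-c(t-k)}$.

On $\Omega_t$ we have $\sum_k\Delta_k=\Lambda_t(\nu_t^N-\nu_t,\phi_t)$ and $\Lambda_t\ge1/2$. The second claim follows from (35) and Minkowski's inequality, by summing a geometric series. $\square$

The last lemma shows that an optimal filter with the wrong initial law has a fixed chance of never failing the test, however close $\theta'$ is to one.

**Lemma A.6:** Let $W_s(\nu)\le M$, $W_s(\pi_s)\le M$ and $0<\theta'<1$. The events $T_k=\{p_k^\nu<\theta'p_k\}$ satisfy

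$$P_\nu(T_{s+n})\le Be^{-cn}\quad(n\ge1),\qquad P_\nu(\text{no }T_k\text{ with }k>s\text{ occurs})\ge c.$$

**Proof.** Let $q_k=P_\nu(T_k\mid Y_{1:k-1})$. Then

$$q_k=\int_{T_k}p_k^\nu\,dy_k\le\theta'\int_{T_k}p_k\,dy_k\le\theta'\min\{1,\ q_k+\|\nu_{k-1}-\pi_{k-1}\|\}.$$

Thus $q_k\le\theta'$ and $q_k\le B\|\nu_{k-1}-\pi_{k-1}\|$.

By Lemma A.1, we can choose $M'$ so large that

$$P_\nu(2M+S_{s,s+n}>M'n)\le e^{-n}(1-\theta')^n\qquad(n\ge1).$$

Outside this event, Lemma A.2(b) gives $q_{s+n+1}\le Be^{-cn}$. This proves the first claim.

Let $a_n$ be the probability that none of $T_{s+1},\dots,T_{s+n}$ occurs. Since $q_k\le\theta'$, we have $a_n\ge(1-\theta')^n$. Therefore

$$a_{n+1}\ge a_n-Be^{-cn}a_n-e^{-n}(1-\theta')^n\ge a_n\big(1-Be^{-cn}-e^{-n}\big).$$

Beyond some fixed $n_0$, the last factors are positive and have a positive infinite product. As $a_{n_0}\ge(1-\theta')^{n_0}$, we conclude that $\inf_na_n\ge c$. $\square$
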